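# Iteration Bounds of Path-Following Algorithms for Monotone SDLCP: Large Random Errors and Low-Rank Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone SDLCP in $n\times n$ matrices when the scaled Newton equation has, besides an admissible error, an unbiased sub-Gaussian error spread over all coordinates. Its norm may be about $\rho$ times that of the right-hand side. From a well-centered feasible point, an expected $O((\sqrt n+\rho^2)\log\frac1\epsilon)$ such directions reduce the gap by the factor $\epsilon$. With exact solutions and right-hand sides of rank at most $r$, for $r$ above an absolute constant, an expected $O((\sqrt n+n/r)\log\frac1\epsilon)$ directions suffice. For the classes of path-following methods and the parameter ranges specified in Section 5, the terms $\rho^2$ and $n/r$ are optimal. We also give upper bounds for an infeasible initial point that dominates a solution.

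## 1 Introduction

Interior-point algorithms for Monotone Semidefinite Linear Complementarity Problems (SDLCPs) [9], and for Semidefinite Programming in particular, spend most of their work on Newton equations. It is therefore of interest to know how inaccurately these equations may be solved.

Shida, Shindoh and Kojima [11] (see also [8]) introduced *admissible* search directions, which solve the HRVW-KSH-M equation up to a bounded residual. They obtained $O(\sqrt n\log\frac1\epsilon)$ iterations from a feasible point and $O(n\log\frac1\epsilon)$ from an infeasible one. In their corrector step the residual is at most a fraction $\kappa<1$ of the size of the right-hand side. To our knowledge, later inexact methods for semidefinite problems, such as [2, 7, 16], also require small residuals. For Linear Programming, Cohen, Lee and Song [4] showed that the right-hand side can be replaced by an unbiased sample of about $\sqrt n$ coordinates, with polylogarithmic losses; see also [12]. Their work is the closest to ours. We take from it the ideas of using unbiased right-hand sides, controlling the iterates in a maximum norm, and resampling bad steps.

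We ask how large the residual of an admissible direction may become if it is random. We show that an unbiased sub-Gaussian residual of order $n^{1/4}$ times the right-hand side leaves both bounds of [11] unchanged, in expectation and under Condition 2.1 below. The same holds for right-hand sides of rank $O(\sqrt n)$. No logarithmic factor is lost. For a feasible start, both orders are best possible for the methods described in Section 5. The main tool is a new neighborhood of the central path. Throughout, we count Newton systems and make no claim about arithmetic cost.

## 2 Randomly Admissible Search Directions

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with inner product $X\bullet Y=\operatorname{Tr}XY$. Let $\mathcal S_+$ and $\mathcal S_{++}$ be its cones of positive semidefinite and positive definite matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\operatorname{sym}M=(M+M^T)/2$.

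Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ whose linear part $\mathcal F_0$ satisfies $dX\bullet dY\ge0$ for all $(dX,dY)\in\mathcal F_0$. The monotone SDLCP is:

$$\text{Find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\text{ with }X\bullet Y=0.\tag{1}$$

Fix an accuracy $\epsilon\in(0,1/3]$, an initial point $(X^0,Y^0)\in\mathcal S_{++}\times\mathcal S_{++}$ and any $(X',Y')\in\mathcal F$. Put

$$\mu_0=X^0\bullet Y^0/n,\qquad \mathcal F(\theta)=\mathcal F+\theta(X^0-X',\,Y^0-Y').$$

**Condition 2.1.** We have $\|(X^0)^{1/2}Y^0(X^0)^{1/2}/\mu_0-I\|\le1/20$, and one of the following holds.

- *Feasible start:* $(X^0,Y^0)\in\mathcal F$. We then put $\chi=\sqrt n$.
- *Infeasible start:* (1) has a solution with $X^*\preceq X^0$ and $Y^*\preceq Y^0$. We then put $\chi=n$.

Let $\theta\in(0,1]$, $\mu=\theta\mu_0$, and let $(X,Y)\in\mathcal F(\theta)$ be a positive definite pair. We scale this point and a direction $(dX,dY)$ by

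$$W=X^{1/2}YX^{1/2}/\mu,\qquad U=X^{-1/2}dX\,X^{-1/2},\qquad V=X^{1/2}dY\,X^{1/2}/\mu .$$

For $\alpha\in[0,1)$, the *Newton system with right-hand side* $R\in\mathcal S$ is

$$(X+dX,\,Y+dY)\in\mathcal F((1-\alpha)\theta),\qquad V+\operatorname{sym}(UW)=R.\tag{2}$$

Fix $\kappa\in[0,1)$, $\lambda\ge0$ and $\rho\ge0$. Suppose that a direction is requested for $R$, together with a positive bound $\nu\ge\|R\|_F$. We call the answer *randomly admissible* if it solves (2) with right-hand side $R+E'+E''$, where

$$\|E'\|_F\le\kappa\nu+\lambda\alpha\sqrt n,\qquad 
\mathbb E\exp(A\bullet E'')\le\exp\Big(\frac{\rho^2\nu^2}{2n^2}\|A\|_F^2\Big)\quad\text{for all }A\in\mathcal S.\tag{3}$$

The expectation is conditional on everything that happened before the request. The matrix $E'$ may depend on $E''$ in any way. We note three cases.

- For $\rho=0$, $R=(1-\alpha)I-W$ and $\nu=\gamma+\alpha\sqrt n$, this is the admissible direction of [11], where $\beta=1-\alpha$ and $\gamma$ is the radius of the neighborhood.
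- $E''$ may be a centered Gaussian element of $\mathcal S$ with covariance $(\rho\nu/n)^2$ times the identity. Then $\mathbb E\|E''\|_F^2\ge\rho^2\nu^2/2$.
- By Hoeffding's lemma, $E''$ may be the error of independent unbiased rounding of the entries $R_{ij}$, $i\le j$, to multiples of $\sqrt2\rho\nu/n$. The root mean square of the entries of $R$ is at most $\nu/n$.

The table compares the numbers of Newton systems for a feasible start, with $L=\log\frac1\epsilon$. The lower bounds hold under the restrictions of Section 5.

| Directions | Upper bound | Lower bound |
|---|---|---|
| admissible [11] | $O(\sqrt n\,L)$ | |
| randomly admissible, averaged until admissible | $O((1+\rho^2)\sqrt n\,L)$ | |
| randomly admissible, Algorithm 4.1 | $O((\sqrt n+\rho^2)L)$ | $\Omega(\min\{\rho^2L,n^2\})$ |
| exact, rank at most $r$, Algorithm 4.3 | $O((\sqrt n+n/r)L)$ | $\Omega(nL/r)$ |

The following estimates are standard (compare [9, 15]). We include the proof to fix the constants.

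**Lemma 2.2.** *Assume Condition 2.1 and $\|W-I\|\le1/2$.*

*(a) For $\alpha=0$, the system (2) has a unique solution $(U,V)=(\mathcal UR,\mathcal VR)$. The maps $\mathcal U$ and $\mathcal V$ are linear, and $\|\mathcal UR\|_F,\|\mathcal VR\|_F\le2\|R\|_F$.*

*(b) For every $\alpha\in[0,1)$, the system (2) has a unique solution, and $\|U\|_F,\|V\|_F\le2\|R\|_F+28\alpha\chi$. Adding $E$ to $R$ adds $(\mathcal UE,\mathcal VE)$ to the solution.*

*Proof.* (a) The operator $\mathcal LU=\operatorname{sym}(UW)$ is self-adjoint with spectrum in $[1/2,3/2]$, and $U\bullet V=dX\bullet dY/\mu\ge0$. The inner product of $\mathcal LU+V=R$ with $U$ gives $\|U\|_F\le2\|R\|_F$. The inner product with $\mathcal L^{-1}V$ gives $\|\mathcal L^{-1/2}V\|_F\le\|\mathcal L^{-1/2}R\|_F$, so $\|V\|_F\le\sqrt3\|R\|_F$. Thus the solution is unique, and it exists because $\dim\mathcal F_0=\dim\mathcal S$.

(b) Only the bound for an infeasible start needs proof. Let $(P,Q)$ be the scaled form of $\theta(X^0-X^*,Y^0-Y^*)$. Then $(U+\alpha P,V+\alpha Q)$ is the solution in (a) for the right-hand side $R+\alpha(\mathcal LP+Q)$. Hence

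$$\|U\|_F,\ \|V\|_F\le2\|R\|_F+4\alpha(\|P\|_F+\|Q\|_F).$$

Since $P,Q\succeq0$ and $X^{-1}\preceq2Y/\mu$, we have

$$\|P\|_F+\|Q\|_F\le\operatorname{Tr}P+\operatorname{Tr}Q\le\frac{2\theta}{\mu}(X^0\bullet Y+X\bullet Y^0).$$

The point $(\bar X,\bar Y)=\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*)$ lies in $\mathcal F(\theta)$ and satisfies $\bar X\bullet\bar Y\le2n\mu$. By monotonicity,

$$\theta(X^0\bullet Y+X\bullet Y^0)\le\bar X\bullet Y+X\bullet\bar Y\le X\bullet Y+\bar X\bullet\bar Y\le\tfrac72n\mu .$$

So $\|P\|_F+\|Q\|_F\le7n$. ∎

## 3 A Neighborhood for Random Errors

Let $0<\eta\le1/2$ and $m=2\lceil n+2/\eta\rceil$. Then

$$m\ge2n,\qquad 4\le m\eta\le4n\eta+4.\tag{4}$$

With $du$ the uniform probability measure on the unit sphere of $\mathbb R^n$, define

$$\|D\|_{(m)}=\Big(\int(u^TDu)^m\,du\Big)^{1/m},\qquad \mathcal K=\{T\in\mathcal S:\|T\|_{(m)}\le1/20\}.$$

This norm is invariant under orthogonal conjugation. Approximating a maximum by such moments is an idea of Barvinok [3].

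We use two standard facts [14, Chapter 4]. The unit sphere has a $\delta$-net of at most $(1+2/\delta)^n$ points. For a $1/4$-net and $D\in\mathcal S$, the maximum of $|u^TDu|$ over the net is at least $\|D\|/2$.

**Lemma 3.1.** *For every $D\in\mathcal S$, $\|D\|_{(m)}\le\|D\|\le5\|D\|_{(m)}$.*

*Proof.* The first inequality is clear. For the second, let $\|D\|=1$ and let $e$ be a unit eigenvector with eigenvalue $\pm1$. On the cap $\|u-e\|\le1/2$ we have $u^Te\ge7/8$, so $|u^TDu|\ge2(u^Te)^2-1>1/2$. At most $5^n$ such caps cover the sphere, so this cap has measure at least $5^{-n}$. Hence $\|D\|_{(m)}\ge\frac12\,5^{-n/m}>1/5$. ∎

For $0<\gamma\le1/4$ and $p\in\{F,*\}$, define

$$\mathcal C_p(\gamma)=\{T+B:\ T\in\mathcal K,\ \|B\|_p\le\gamma\},$$
$$\mathcal M_p(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta)\cap(\mathcal S_{++}\times\mathcal S_{++}):\ W-I\in\mathcal C_p(\gamma)\}.$$

Replacing $\mathcal K$ by $\{0\}$ in $\mathcal M_F$ gives the neighborhood of [11]. Measuring centrality by the distance to a convex set goes back to Ai and Zhang [1].

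By Lemma 3.1, $\|T\|\le1/4$ on $\mathcal K$. So on $\mathcal M_p(\gamma,\theta)$ we have

$$\|W-I\|\le1/2,\qquad X\bullet Y\le\tfrac32\theta n\mu_0 .$$

Under Condition 2.1 the initial point lies in $\mathcal M_p(\gamma,1)$.

The number $\|D\|_{(m)}^m$ is a constant multiple of the coefficient of $t^m$ in $\det(I-tD)^{-1/2}$. Testing membership in $\mathcal C_p(\gamma)$, and finding $T$ and $B$, is therefore a convex program in the $n$ eigenvalues with one polynomial constraint. We assume that it is solved exactly. It involves no Newton system.

The next lemma uses Fan's majorization argument [5], in the same role as the symmetrization inequalities of [10, 15].

**Lemma 3.2.** *Let $(dX,dY)$ solve (2) with right-hand side $R$. Suppose that $\|U\|<1$ and*

$$\frac{W+R+\operatorname{sym}(UV)}{1-\alpha}-I\in\mathcal C_p(\gamma).$$

*Then $(X+dX,Y+dY)\in\mathcal M_p(\gamma,(1-\alpha)\theta)$.*

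*Proof.* Since $\|U\|<1$, the matrix $X+dX$ is positive definite, so the matrix $W^+$ of the new point is defined. It is similar to $M=(I+U)(W+V)/(1-\alpha)$, and the hypothesis says that $\operatorname{sym}M-I\in\mathcal C_p(\gamma)$.

The eigenvalues of $M$ are real, so $O^TMO$ is triangular for some orthogonal $O$. The diagonal of $O^T(\operatorname{sym}M)O$ then consists of the eigenvalues of $W^+$. The diagonal part of a matrix is the average of its conjugates by diagonal sign matrices. Since $\mathcal C_p(\gamma)$ is convex and orthogonally invariant, $W^+-I\in\mathcal C_p(\gamma)$. In particular $W^+\succ0$, so $Y+dY\succ0$. ∎

We now show that a relative margin $\eta$ inside $\mathcal K$ absorbs a random error and its second-order effect. The error itself may be much larger than $\eta$ in the spectral norm.

**Lemma 3.3.** *Let $K\ge132$, and let $T$ be a fixed matrix with $\|T\|_{(m)}\le(1-\eta)/20$. Let $E_0,E_1,E_2$ be random symmetric matrices, not necessarily independent, such that*

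$$\mathbb E\exp(A\bullet E_i)\le e^{m\eta/4}\qquad\text{whenever }\|A\|_F\le Km,\quad i=0,1,2.\tag{5}$$

*Then, with probability at least $1/2$,*

$$\|E_1\|\le8/K,\qquad\|E_2\|\le8/K,\qquad T+E_0+\operatorname{sym}(E_1E_2)\in\mathcal K .$$

*Proof.* Let $\mathcal G$ be the event that $\|E_1\|,\|E_2\|\le8/K$. For a unit vector $u$, (5) with $A=\pm Km\,uu^T$ gives

$$\Pr(\pm u^TE_iu>4/K)\le e^{-4m+m/8}.$$

A union bound over a $1/4$-net of at most $9^n\le3^m$ points shows that $\mathcal G$ fails with probability at most $4(3e^{-31/8})^m<1/4$.

Put $\Delta=E_0+\operatorname{sym}(E_1E_2)$ and $\delta=(1-\eta)/20\ge1/40$, and let $s(u)=\max\{|u^TTu|,\delta\}$. Then $\int s(u)^m\,du\le2\delta^m$, and

$$(u^T(T+\Delta)u)^m\le s(u)^m\exp(40m|u^T\Delta u|).\tag{6}$$

We have $|u^T\Delta u|\le|u^TE_0u|+\frac12\|E_1u\|^2+\frac12\|E_2u\|^2$. By convexity, the exponential in (6) is at most the average of

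$$\exp(120m|u^TE_0u|),\qquad\exp(60m\|E_1u\|^2),\qquad\exp(60m\|E_2u\|^2).$$

By (5), the first of these has expectation at most $2e^{m\eta/4}$.

For the other two we linearize the square with an auxiliary standard Gaussian vector $g\in\mathbb R^n$, as in [6]. Put $y=\sqrt{120m}\,E_iu$. On $\mathcal G$ we have $\|y\|\le\sqrt{120m}$. Also $\Pr(\|g\|^2\le m)\ge1/2$ by (4) and Markov's inequality. Since $\sqrt{120}+1<12$, on $\mathcal G$ we get

$$\mathbb E_g\big[e^{g^Ty};\ \|g\|\le12\sqrt m\big]=e^{\|y\|^2/2}\,{\Pr}_g\big(\|g+y\|\le12\sqrt m\big)\ge\tfrac12\exp(60m\|E_iu\|^2).$$

Here $g^Ty=A\bullet E_i$ with $A=\sqrt{120m}\operatorname{sym}(gu^T)$, and $\|A\|_F\le132m$ when $\|g\|\le12\sqrt m$. Fubini's theorem and (5) give

$$\mathbb E\big[\exp(60m\|E_iu\|^2);\ \mathcal G\big]\le2e^{m\eta/4}\qquad(i=1,2).$$

Integrating (6) over $u$ and using $m\eta\ge4$, we obtain

$$\mathbb E\big[\|T+\Delta\|_{(m)}^m;\ \mathcal G\big]\le4\delta^me^{m\eta/4}\le4e^{-3m\eta/4}\,20^{-m}<\tfrac14\,20^{-m}.$$

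By Markov's inequality, the probability that $\mathcal G$ holds and $T+\Delta\notin\mathcal K$ is less than $1/4$. ∎

## 4 Path-Following Algorithms

Each step below combines the predictor and the corrector. It aims at a slightly shrunken copy of the $\mathcal K$-part of $W-I$.

**Algorithm 4.1. [Algorithm with Randomly Admissible Directions]**

**Step 0** Let

$$\gamma=\frac{1-\kappa}{100},\quad K=\frac{320}{1-\kappa},\quad \xi=\frac{(1-\kappa)\gamma}{144+8\lambda},\quad\eta=\frac\xi{\sqrt n},\quad\alpha=\frac\xi\chi,\quad\nu=\gamma+2\xi,$$
$$J=\max\Big\{1,\ \Big\lceil\frac{32K^2\nu^2\rho^2m}{n^2\eta}\Big\rceil\Big\},$$

with $m$ as in Section 3. Set $(X,Y)=(X^0,Y^0)$ and $\theta=1$.

**Step 1** If $\theta\le\epsilon$, stop. Otherwise write $W-I=T+B$ with $T\in\mathcal K$ and $\|B\|_F\le\gamma$, and let

$$R=(1-\alpha)\big(I+(1-\eta)T\big)-W.$$

**Step 2** Request $J$ randomly admissible directions for $R$ and $\nu$. Let $(dX,dY)$ be their average.

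**Step 3** If $(X+dX,Y+dY)\in\mathcal M_F(\gamma,(1-\alpha)\theta)$, move to this point and replace $\theta$ by $(1-\alpha)\theta$. Otherwise discard the direction. Go to Step 1. ∎

**Theorem 4.2.** *Assume Condition 2.1. Algorithm 4.1 stops almost surely, at a positive definite pair $(X,Y)\in\mathcal F(\theta)$ with $\theta\le\epsilon$ and $X\bullet Y\le\frac32\epsilon n\mu_0$. The expected number of requested directions is*

$$O\Big(\Big(1+\frac{\rho^2}{\sqrt n}\Big)\chi\log\frac1\epsilon\Big).$$

*For a feasible start this is $O((\sqrt n+\rho^2)\log\frac1\epsilon)$. Moreover, $J=1$ whenever $\rho\le cn^{1/4}$. The constant $c>0$ and the implied constants depend only on $\kappa$ and $\lambda$.*

*Proof.* Step 3 keeps the iterate in $\mathcal M_F(\gamma,\theta)$. We condition on the history up to Step 1 and show that the direction is accepted with probability at least $1/2$.

We have $R=-B-\alpha(I+T)-(1-\alpha)\eta T$ and $\alpha\le\eta$. Hence $\|R\|_F\le\gamma+\frac32\xi\le\nu$, as a request requires.

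Let $E'$ and $E''$ now denote the averages of the $J$ errors in (3). By Lemma 2.2,

$$(U,V)=(U_0+U_1,\,V_0+V_1),$$

where $(U_0,V_0)$ is the solution of (2) for $R+E'$ and $(U_1,V_1)=(\mathcal UE'',\mathcal VE'')$. Since $(36+2\lambda)\xi=(1-\kappa)\gamma/4$,

$$\|E'\|_F\le\kappa\gamma+(2+\lambda)\xi\le\kappa\gamma+\tfrac14(1-\kappa)\gamma,$$
$$\|U_0\|_F,\ \|V_0\|_F\le2(\nu+\|E'\|_F)+28\xi\le4\gamma+(36+2\lambda)\xi\le5\gamma .$$

The matrix in the hypothesis of Lemma 3.2, for the right-hand side $R+E'+E''$, equals

$$\big[(1-\eta)T+E_0+\operatorname{sym}(E_1E_2)\big]+B^+,$$

where

$$E_0=\frac{E''}{1-\alpha},\quad E_1=U_1,\quad E_2=\frac{V_1}{1-\alpha},\quad B^+=\frac{E'+\operatorname{sym}(U_0V_0+U_0V_1+U_1V_0)}{1-\alpha}.$$

Each $E_i$ is the image of $E''$ under a fixed linear map of norm at most 4. We apply (3) to the $J$ requests in turn. For $\|A\|_F\le Km$ this gives

$$\log\mathbb E\exp(A\bullet E_i)\le\frac{\rho^2\nu^2(4Km)^2}{2n^2J}\le\frac{m\eta}4 .$$

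So Lemma 3.3 applies. With probability at least $1/2$, the bracket lies in $\mathcal K$ and $\|U_1\|,\|V_1\|\le8/K$. On this event $\|U\|\le5\gamma+8/K<1$, and

$$(1-\alpha)\|B^+\|_F\le\|E'\|_F+25\gamma^2+\frac{80\gamma}K\le\kappa\gamma+\tfrac34(1-\kappa)\gamma\le(1-\alpha)\gamma,$$

where the last step uses $\alpha\le(1-\kappa)/4$. By Lemma 3.2 the direction is accepted.

At most $\lceil\alpha^{-1}\log\frac1\epsilon\rceil$ acceptances are needed, so the expected number of directions is at most $2J\lceil\alpha^{-1}\log\frac1\epsilon\rceil$. By (4), $m=O(n)$. Hence the quantity inside the ceiling in the definition of $J$ is $O(\rho^2/\sqrt n)$, and the remaining claims follow. ∎

### Low-Rank Right-Hand Sides

We next introduce a random error deliberately, in order to lower the rank of the right-hand side. Here $B$ is measured in the trace norm, so only a few of its eigenvalues need to be corrected.

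**Algorithm 4.3. [Algorithm with Right-Hand Sides of Rank at Most $r$]**

**Step 0** Let $r\ge r_0=3\cdot10^8$, and let

$$k=\lfloor r/3\rfloor,\quad\omega=\min\{1,k/\sqrt n\},\quad\xi=10^{-8},\quad\eta=\frac{\xi\omega}{\sqrt n},\quad\alpha=\frac{\xi\omega}\chi,\quad\gamma=\frac{\xi\omega^2}{40}.$$

Set $(X,Y)=(X^0,Y^0)$ and $\theta=1$.

**Step 1** If $\theta\le\epsilon$, stop. Otherwise write $W-I=T+B$ with $T\in\mathcal K$ and $\|B\|_*\le\gamma$. Let $B_1$ be the part of the spectral decomposition of $B$ that belongs to its $\min\{k,n\}$ eigenvalues of largest modulus. Let

$$S=\alpha(I+T)+2(1-\alpha)\eta T.$$

**Step 2** Draw an $n\times k$ matrix $G$ with independent standard Gaussian entries. Solve (2) exactly for

$$R=-B_1-\tfrac1k\operatorname{sym}(SGG^T).$$

**Step 3** Proceed as in Step 3 of Algorithm 4.1, with $\mathcal M_*$ in place of $\mathcal M_F$. ∎

**Theorem 4.4.** *Assume Condition 2.1 and $r\ge r_0$. Every right-hand side in Algorithm 4.3 has rank at most $r$. The algorithm stops almost surely, at a point with the properties stated in Theorem 4.2. The expected number of Newton systems is*

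$$O\Big(\Big(1+\frac{\sqrt n}r\Big)\chi\log\frac1\epsilon\Big),$$

*with an absolute implied constant. For a feasible start this is $O((\sqrt n+n/r)\log\frac1\epsilon)$.*

*Proof.* The rank of $R$ is at most $k+2k\le r$. As before, it suffices to show that each direction is accepted with conditional probability at least $1/2$.

Put $B_2=B-B_1$. Then $\|B_2\|\le\gamma/k\le\eta/40$. Hence the matrix

$$T'=(1-2\eta)T+B_2/(1-\alpha)$$

satisfies $\|T'\|_{(m)}\le(1-\eta)/20$. The mean of $R$ is $\bar R=-B_1-S$, and

$$W+\bar R=(1-\alpha)(I+T'),\qquad\|S\|\le2\eta .$$

Let $(U_0,V_0)$ be the solution of (2) for $\bar R$. Put $E=R-\bar R$ and $(U_1,V_1)=(\mathcal UE,\mathcal VE)$. Since $\|\bar R\|_F\le\gamma+2\xi\omega$, Lemma 2.2 gives $\|U_0\|_F,\|V_0\|_F\le33\xi\omega$.

The matrix in the hypothesis of Lemma 3.2 equals

$$\big[T'+E_0+\operatorname{sym}(E_1E_2)\big]+B^+,$$

where

$$E_0=\frac{E+\operatorname{sym}(U_0V_1+U_1V_0)}{1-\alpha},\quad E_1=U_1,\quad E_2=\frac{V_1}{1-\alpha},\quad B^+=\frac{\operatorname{sym}(U_0V_0)}{1-\alpha}.$$

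Here $\|B^+\|_*\le2(33\xi\omega)^2\le\gamma$. The matrices $U_0$ and $V_0$ do not depend on $G$, so each $E_i$ is the image of $E$ under a fixed linear map of norm at most 4.

We verify (5) with $K=132$. It suffices to bound $\mathbb E\exp(A\bullet E)$ for $\|A\|_F\le4Km$. We have $512K^2\le10^8/8$, $n\eta\le\xi k$ and $k\ge10^8$. So (4) gives

$$512K^2m\eta\le k.\tag{7}$$

Let $g_1,\dots,g_k$ be the columns of $G$, and put $M=-\operatorname{sym}(AS)/k$. Then

$$A\bullet E=\sum_{j=1}^k(g_j^TMg_j-\operatorname{Tr}M),\qquad\|M\|_F\le\frac{8Km\eta}k\le\frac14 .$$

For $|x|\le1/4$ we have $-\frac12\log(1-2x)-x\le2x^2$. Applying this to the eigenvalues of $M$ and using (7),

$$\log\mathbb E\exp(A\bullet E)\le2k\|M\|_F^2\le\frac{128K^2m^2\eta^2}k\le\frac{m\eta}4 .$$

By Lemma 3.3, with probability at least $1/2$ the bracket lies in $\mathcal K$ and $\|U\|\le33\xi+8/K<1$. Lemma 3.2 then gives acceptance. The expected number of systems is at most $2\lceil\alpha^{-1}\log\frac1\epsilon\rceil$, and $\alpha^{-1}=\chi/(\xi\omega)=O((1+\sqrt n/r)\chi)$. ∎

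**Remark 4.5.** The constants have not been optimized, and the results are of asymptotic interest. Condition (3) bounds the variance in each of the $n(n+1)/2$ directions of $\mathcal S$, so it does not contain the coordinate sampling of [4] as a special case. As in [11], the affine equation in (2) must hold exactly. ∎

## 5 Lower Bounds

We consider a feasible start and methods whose iterates satisfy $\|W-I\|\le1/2$. Algorithms 4.1 and 4.3 are of this kind.

A *span method* requests directions at such iterates. It chooses $\theta$, $R$ and $\nu$ adaptively and may use randomness. Every iterate must lie in $(X^0,Y^0)$ plus the linear span of all directions received so far. This allows line searches, averaging, iterative refinement and the reuse of old directions. The following proof resembles the usual estimate for random pursuit [13].

**Theorem 5.1.** *Let $n\ge8$ and $0<\rho\le n$. Let $\mathcal F=\mathcal S\times\{I\}$ and $X^0=Y^0=I$. Suppose that $E'=0$ and that each $E''$ is a fresh centered Gaussian element of $\mathcal S$ with covariance $(\rho\nu/n)^2$ times the identity. Then every span method reaches an iterate with $\theta\le\epsilon$ within*

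$$\min\Big\{\frac{n^2}4,\ \frac{\rho^2}{40}\log\frac1\epsilon\Big\}$$

*requests with probability at most $1/2$.*

*Proof.* Let $t$ be the integer part of this minimum. Adding dummy requests if necessary, we assume that exactly $t$ requests are made. Let $Z_s$ be the span of the first $s$ matrices $dX$, and let $d_s$ be the Frobenius distance from $I$ to $Z_s$. Then $d_0^2=n$. An iterate with $\theta\le\epsilon$ has $\|X\|_F\le\frac32\epsilon\sqrt n$. Since $\epsilon\le1/3$, reaching it requires

$$\log(n/d_t^2)\ge\log\tfrac1\epsilon.\tag{8}$$

Consider request $s+1\le t$, and put $\sigma=\rho\nu/n$. Here $dY=0$ and $W=X/\mu$. In an eigenbasis of $W$, with eigenvalues $w_i$, the matrix $dX/\mu$ is obtained from $R+E''$ by multiplying entry $(i,j)$ by

$$\frac{2\sqrt{w_iw_j}}{w_i+w_j}\in\Big[\frac{\sqrt3}2,\,1\Big].$$

So $dX/\mu$ is conditionally Gaussian. Its mean has norm at most $\nu$, and its covariance lies between $\frac34\sigma^2$ and $\sigma^2$ times the identity.

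Let $e$ be the unit vector along the component of $I$ orthogonal to $Z_s$. Let $a=e\bullet dX/\mu$, and let $b$ be the component of $dX/\mu$ orthogonal to both $Z_s$ and $e$. Then

$$d_s^2/d_{s+1}^2=1+a^2/\|b\|_F^2 .$$

We have $\mathbb E a^4\le3(\nu^2+\sigma^2)^2$. The vector $b$ ranges over a space of dimension $q\ge n^2/4+4$. Diagonalizing its covariance shows that $\|b\|_F^2$ stochastically dominates $\frac34\sigma^2$ times a chi-square variable with $q$ degrees of freedom. Therefore

$$\mathbb E\|b\|_F^{-4}\le\frac{16}{9\sigma^4(q-2)(q-4)}\le\Big(\frac{16}{3\sigma^2n^2}\Big)^2 .$$

In particular $b\neq0$ almost surely, so $d_{s+1}>0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\log\frac{d_s^2}{d_{s+1}^2}\le\mathbb E\frac{a^2}{\|b\|_F^2}\le\frac{16}{\sqrt3}\Big(\frac1{\rho^2}+\frac1{n^2}\Big)\le\frac{20}{\rho^2}.$$

Summing over $s$ gives $\mathbb E\log(n/d_t^2)\le20t/\rho^2\le\frac12\log\frac1\epsilon$. By Markov's inequality, (8) has probability at most $1/2$. ∎

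The lower bound for the rank holds on every instance.

**Theorem 5.2.** *Let $(X,Y)\in\mathcal F$ be a positive definite pair with $\|W-I\|\le1/2$. Let $(dX,dY)\in\mathcal F_0$ be such that $R=V+\operatorname{sym}(UW)$ has rank at most $r$ and $X+dX,\ Y+dY\succeq0$. Then*

$$(X+dX)\bullet(Y+dY)\ge(1-8r/n)\,X\bullet Y .$$

*Consequently, if $r\le n/16$, at least $\frac n{16r}\log\frac1\epsilon$ such steps are needed to reduce $X\bullet Y$ by the factor $\epsilon$.*

*Proof.* Let $H_0$ be the range of $R$, and put $H_j=H_{j-1}+WH_{j-1}$ for $j\ge1$. Let $\Pi_0$ be the orthogonal projector onto $H_0$, and $\Pi_j$ the one onto $H_j\cap H_{j-1}^\perp$. Each $\Pi_j$ has rank at most $r$, and $\Pi_iW\Pi_j=0$ for $|i-j|\ge2$. The space $H=\bigcup_jH_j$ is invariant under $W$.

Put $M=\sum_j4^{-j}\Pi_j$ and $W'=\sum_{|i-j|=1}\Pi_iW\Pi_j$. Comparing blocks gives

$$\operatorname{sym}(WM)=M^{1/2}\big(W+\tfrac14W'\big)M^{1/2}.$$

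With $D=W-I$ and $\Sigma=\sum_j(-1)^j\Pi_j$, we have $W'=\frac12(D-\Sigma D\Sigma)$ on $H$, and $W'=0$ on $H^\perp$. Thus $\|W'\|\le1/2$, and so $\operatorname{sym}(WM)\succeq0$.

The matrices $I+U$ and $W+V$ are positive semidefinite. Hence

$$M\bullet(R+2W)=M\bullet(W+V)+(I+U)\bullet\operatorname{sym}(WM)\ge0 .$$

Now $M\bullet R=\operatorname{Tr}R$ and $M\bullet W\le\frac32\cdot\frac43r=2r$. Therefore $\operatorname{Tr}R\ge-4r$. By monotonicity,

$$(X+dX)\bullet(Y+dY)/\mu=\operatorname{Tr}W+\operatorname{Tr}R+U\bullet V\ge\operatorname{Tr}W-4r .$$

Since $X\bullet Y/\mu=\operatorname{Tr}W\ge n/2$, the first claim follows. The second follows from $-\log(1-x)\le2x$ for $0\le x\le1/2$. ∎

**Remark 5.3.** For a feasible start and fixed $\epsilon$, Theorems 4.2 and 5.1 show that span methods retain the bound $O(\sqrt n\log\frac1\epsilon)$ under (3) exactly when $\rho=O(n^{1/4})$. Theorems 4.4 and 5.2 show that the smallest rank that retains it, for the steps of Theorem 5.2, is of order $\sqrt n$. We do not claim that the term $\sqrt n$ itself, or the bounds for an infeasible start, are optimal. ∎
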